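\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\ol}[1]{\overline{#1}\hspace{1pt}}
\newcommand{\ul}[1]{\underline{#1}\hspace{1pt}}

\title{A Short Proof of an Interval Observer Synthesis Theorem for
Discrete-Time Systems with Bounded Jacobians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the interval observer synthesis
theorem of Tahir and A\c{c}\i kme\c{s}e, which concerns discrete-time systems
with a globally bounded Jacobian, a linear output, and a bounded additive
disturbance. When their semidefinite program is feasible, the matrix that
propagates the estimation error lies entrywise between zero and a constant
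matrix, and one congruence shows that the constant matrix is Schur. The lower
bound gives positivity and the upper bound gives input-to-state stability.
Stability is obtained for all initial conditions, whereas the original theorem
requires the initial interval to contain the state. The observer with a
coordinate transformation is also covered, and two examples are provided.
\end{abstract}

\section{Introduction}
Guaranteed state estimation for nonlinear discrete-time systems (NDTs) asks for
bounds on the state that are valid for every admissible disturbance. An
interval observer (IO) produces such bounds by propagating an upper and a lower
estimate. Two properties of its error must be certified: positivity, which
keeps the state between the estimates, and input-to-state stability (ISS),
which keeps the estimates close together.

Discrete-time IOs are constructed in \cite{Efimov,Mazenc,Wang}, among other
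works. For NDTs with bounded Jacobians, Tahir and A\c{c}\i kme\c{s}e
\cite[Theorem 1]{TA} obtain all of the observer matrices, including a gain
injected into the nonlinearity, from linear inequalities and a matrix
inequality. The latter is a linear matrix inequality (LMI) once two scalars are
fixed. Their proof first establishes positivity and deduces from it an
incremental quadratic constraint ($\delta$QC). The increment of a Lyapunov
function is then expanded along the nonlinear dynamics, the
$\mathcal{S}$-procedure gives an auxiliary matrix inequality, the Projection
Lemma relates this to the LMI, and an ISS-Lyapunov theorem \cite{JW} finishes
the argument. No other proof of the theorem is known to the present author.

A different approach to stability is to dominate the error by a positive linear
system. In \cite{KSY,KY}, this is done for a different IO, with different LMIs
that are obtained by applying known linear stability and
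$\mathcal{H}_\infty$ criteria to the dominating system. Reduction to a linear
bound also underlies the Aizerman-type theorems for positive Lur'e systems
\cite{Bill,Drummond} and their incremental versions \cite{PG,Miller}, which
work with entrywise absolute values. These results do not treat the LMI of
\cite{TA}.

In this paper, the LMI of \cite{TA} is shown to be, without any modification, a
stability certificate for a dominating linear system. It suffices to evaluate
the LMI with the nonlinearity replaced by its linear upper bound, since the
multiplier and the slack variable then cancel identically. Cancelling a slack
variable by substituting the dynamics is a standard device \cite{OBG,OS}, and
it is classical that a sector condition also covers the linear gains in the
sector. The contribution is the observation that these ideas together replace
the whole stability argument of \cite{TA}. Under the hypotheses of
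\cite[Theorem 1]{TA} on the system and the program, the following are obtained:
\begin{enumerate}[i.]
\item The theorem is proved with no $\delta$QC, no Lyapunov computation along
the nonlinear dynamics, and no appeal to the $\mathcal{S}$-procedure, the
Projection Lemma, or ISS theory. Apart from basic linear algebra, only the
scalar mean-value theorem is used.
\item The ISS estimate is explicit, and it holds whether or not the initial
interval contains the state. The $\delta$QC can be false in that generality.
\end{enumerate}

The setting and two elementary lemmas are given in \S\ref{s:prelim}, and the IO
is recalled in \S\ref{s:IO}. The proof is in \S\ref{s:synth}. Nothing after
that section is needed for it: \S\ref{s:coord} treats coordinate
transformations, and \S\ref{s:ex} contains the examples.

\subsection{Notation}
The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and
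$\|\phi\|_{\ell_\infty}=\sup_{k\ge0}\|\phi[k]\|$. The symbols $\le$ and
$|\cdot|$ act entrywise, so $|u|\le v$ implies $\|u\|\le\|v\|$. The entrywise
positive and negative parts of a matrix are $B^\oplus=\max\{B,0\}$ and
$B^\ominus=\max\{-B,0\}$. The semidefinite order is written $\preceq$, and
$\star$ stands for a block determined by symmetry. A square matrix is Schur if
its spectral radius is less than one. As in \cite{TA}, the term M-matrix refers
only to a sign pattern: positive on the diagonal and nonpositive elsewhere.

\section{Preliminaries}\label{s:prelim}
\subsection{System Description}
The NDT has state $x\in\mathbb{R}^n$, output $y\in\mathbb{R}^m$, and dynamics
\begin{subequations}\label{e:sys}
\begin{align}
x[k+1]&=Ax[k]+p(x[k])+w[k],\\
y[k]&=Cx[k].
\end{align}
\end{subequations}
The standing assumptions are those of \cite{TA}.
\begin{assumption}\label{a:p}
The map $p:\mathbb{R}^n\to\mathbb{R}^n$ is differentiable, with
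$\ul D\le\frac{\partial p}{\partial x}\le\ol D$ everywhere, for given matrices
$\ul D\le0\le\ol D$.
\end{assumption}
\begin{assumption}\label{a:w}
At every time, $\ul w\le w[k]\le\ol w$ for given vectors $\ul w,\ol w$.
\end{assumption}

\subsection{Interval Observer Objectives}
For estimates $\ul x[k],\ol x[k]\in\mathbb{R}^n$, let
\begin{align*}
\varepsilon[k]=\begin{bmatrix}\ol x[k]-x[k]\\ x[k]-\ul x[k]\end{bmatrix},\quad
\Delta w[k]=\begin{bmatrix}\ol w-w[k]\\ w[k]-\ul w\end{bmatrix}.
\end{align*}
Assumption \ref{a:w} says that $\Delta w[k]\ge0$. The two objectives are:
\begin{enumerate}[1)]
\item {\bf Positivity.} The inequality $\varepsilon[k]\ge0$, that is,
$\ul x[k]\le x[k]\le\ol x[k]$, holds for all $k$ whenever it holds for $k=0$.
\item {\bf ISS.} For some $\beta\in\mathcal{KL}$ and
$\rho\in\mathcal{K}_\infty$ (the usual comparison classes \cite{JW}) and all
$k$,
\begin{align}
\|\varepsilon[k]\|\le\beta(\|\varepsilon[0]\|,k)
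+\rho(\|\Delta w\|_{\ell_\infty}).\label{e:ISS}
\end{align}
\end{enumerate}

\subsection{Two Elementary Lemmas}
Both lemmas are known, and are proved here to keep the paper self-contained.
The first is a case of the inverse-positivity of M-matrices \cite{FP}. Its
proof is the usual test against the negative part, as in weak maximum
principles.

\begin{lemma}\label{l:M}
Let $\mathcal{J}$ be an M-matrix with $\mathcal{J}+\mathcal{J}^\top\succ0$. If
a vector $a$ satisfies $\mathcal{J}a\ge0$, then $a\ge0$.
\end{lemma}
\begin{proof}
Let $v=a^\ominus$. Since $v$ and $a^\oplus$ are nonnegative with disjoint
supports, $v^\top\mathcal{J}a^\oplus\le0$. Hence
$v^\top\mathcal{J}v=v^\top\mathcal{J}a^\oplus-v^\top\mathcal{J}a\le0$, which
forces $v=0$.
\end{proof}

The second is the interval product bound \cite[Lemma 2]{TA}.

\begin{lemma}\label{l:prod}
If $\ul D\le D\le\ol D$ and $-\ul\Upsilon\le T\le\ol\Upsilon$, where
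$-\ul D,\ol D,\ul\Upsilon,\ol\Upsilon\ge0$, then
\begin{align*}
\ul D\ol\Upsilon-\ol D\ul\Upsilon\le DT\le\ol D\ol\Upsilon-\ul D\ul\Upsilon.
\end{align*}
\end{lemma}
\begin{proof}
By summing over the terms of each entry, it suffices to treat scalars. Then
$DT$ lies in $[\ul D\ol\Upsilon,\ol D\ol\Upsilon]$ if $T\ge0$, and in
$[-\ol D\ul\Upsilon,-\ul D\ul\Upsilon]$ if $T\le0$. Both intervals contain
zero, so each is contained in their sum.
\end{proof}

\section{The Interval Observer}\label{s:IO}
The IO of \cite{TA} has gains $L,K\in\mathbb{R}^{n\times m}$ and coupling
matrices $F,G\in\mathbb{R}^{n\times n}$. With $T=I_n-KC$, it reads
\begin{subequations}\label{e:IO}
\begin{align}
\ol x[k+1]={}&(A-LC)\ol x[k]+p(T\ol x[k]+Ky[k])\nonumber\\
&+Ly[k]+(F+G)(\ol x[k]-\ul x[k])+\ol w,\\
\ul x[k+1]={}&(A-LC)\ul x[k]+p(T\ul x[k]+Ky[k])\nonumber\\
&+Ly[k]-(F+G)(\ol x[k]-\ul x[k])+\ul w.
\end{align}
\end{subequations}

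\section{Interval Observer Synthesis}\label{s:synth}
The error dynamics are written as in \cite{TA}. Since $x=Tx+Ky$, the mean-value
theorem, applied to each component of $p$, gives at each time $k$ matrices
$D_1,D_2$ between $\ul D$ and $\ol D$ with
\begin{align*}
p(T\ol x+Ky)-p(x)&=D_1T(\ol x-x),\\
p(x)-p(T\ul x+Ky)&=D_2T(x-\ul x).
\end{align*}
Taking differences of \eqref{e:sys} and \eqref{e:IO} therefore yields, whatever
the signs of the entries of $\varepsilon[k]$,
\begin{align}
\varepsilon[k+1]=(\mathcal{A}+\Omega[k])\varepsilon[k]+\Delta w[k],
\label{e:err}
\end{align}
where
\begin{align*}
\mathcal{A}&=\begin{bmatrix}A-LC+F&F\\F&A-LC+F\end{bmatrix},\\
\Omega[k]&=\begin{bmatrix}D_1T+G&G\\G&D_2T+G\end{bmatrix}.
\end{align*}

The following is \cite[Theorem 1]{TA}, with the second assertion made explicit
and extended to all initial conditions.

\begin{theorem}\label{t:main}
Let Assumptions \ref{a:p} and \ref{a:w} hold. Let an M-matrix
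$J\in\mathbb{R}^{n\times n}$, matrices $Y,K\in\mathbb{R}^{n\times m}$,
nonnegative matrices $W,\ul\Upsilon,\ol\Upsilon,G\in\mathbb{R}^{n\times n}$, a
symmetric $2n\times2n$ matrix $P\succ0$, and scalars $\gamma,\tau>0$,
$\lambda\in[0,1)$ satisfy
\begin{subequations}\label{e:sdp}
\begin{gather}
\mathcal{Q}\ge0,\label{e:a}\\
-\ul\Upsilon\le I_n-KC\le\ol\Upsilon,\label{e:b}\\
\ul D\ol\Upsilon-\ol D\ul\Upsilon+G\ge0,\label{e:c}\\
\setlength{\arraycolsep}{2pt}
\mathcal{L}:=\begin{bmatrix}
-\lambda P&\mathcal{Q}^\top&\frac{\tau}{2}\Psi^\top&0\\
\star&P-\mathcal{J}-\mathcal{J}^\top&\mathcal{J}&\mathcal{J}\\
\star&\star&-\tau I_{2n}&0\\
\star&\star&\star&-\gamma I_{2n}
\end{bmatrix}\preceq0,\label{e:d}
\end{gather}
\end{subequations}
where $\mathcal{J}=\operatorname{blkdiag}(J,J)$ and
\begin{align*}
\mathcal{Q}&=\begin{bmatrix}JA-YC+W&W\\W&JA-YC+W\end{bmatrix},\\
\Psi&=\begin{bmatrix}R+G&G\\G&R+G\end{bmatrix},\quad
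R=\ol D\ol\Upsilon-\ul D\ul\Upsilon.
\end{align*}
Then $J$ is invertible, and the IO \eqref{e:IO} with these $K,G$ and with
$L=J^{-1}Y$, $F=J^{-1}W$ has the following properties:
\begin{enumerate}[i.]
\item If $\ul x[0]\le x[0]\le\ol x[0]$, then $\ul x[k]\le x[k]\le\ol x[k]$ for
all $k\ge0$.
\item For every initial condition, \eqref{e:ISS} holds in the form
\begin{align}
\|\varepsilon[k]\|\le\kappa\mu^k\|\varepsilon[0]\|
+\frac{\kappa}{1-\mu}\|\Delta w\|_{\ell_\infty}.\label{e:bound}
\end{align}
Here $\kappa$ is the square root of the condition number of $P$, and $\mu$ is
any number in $(0,1)$ with $\mu^2\ge\lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof has two parts. The first places the matrix in \eqref{e:err} between
zero and a constant matrix $M$. The second shows that the powers of $M$ decay.

\paragraph{Positivity}
The second diagonal block of \eqref{e:d} gives
$\mathcal{J}+\mathcal{J}^\top\succeq P\succ0$, so $J$ is invertible. As
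$\mathcal{J}\mathcal{A}=\mathcal{Q}\ge0$, Lemma \ref{l:M} applied to each
column gives $\mathcal{A}\ge0$. Lemma \ref{l:prod} with \eqref{e:b} and
\eqref{e:c} gives $-G\le D_iT\le R$ for $i=1,2$, so $0\le\Omega[k]\le\Psi$.
Thus
\begin{align}
0\le\mathcal{A}+\Omega[k]\le M:=\mathcal{A}+\Psi.\label{e:sand}
\end{align}
Since $\Delta w[k]\ge0$, the first assertion follows from \eqref{e:err} by
induction.

\paragraph{Stability}
Let $Z=\begin{bmatrix}I_{2n}&M^\top&\Psi^\top&0\end{bmatrix}^\top$. Block
multiplication gives
\begin{align*}
Z^\top\mathcal{L}Z={}&M^\top PM-\lambda P+M^\top E+E^\top M\\
&+\left(\tfrac{\tau}{2}+\tfrac{\tau}{2}-\tau\right)\Psi^\top\Psi,
\end{align*}
where $E=\mathcal{Q}+\mathcal{J}\Psi-\mathcal{J}M=0$. By \eqref{e:d},
\begin{align}
M^\top PM\preceq\lambda P.\label{e:stein}
\end{align}
Hence $(M^j)^\top PM^j\preceq\mu^{2j}P$, and so $\|M^j\|\le\kappa\mu^j$ for all
$j\ge0$. By \eqref{e:err} and \eqref{e:sand},
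$|\varepsilon[k+1]|\le M|\varepsilon[k]|+\Delta w[k]$. As $M\ge0$, this can be
iterated:
\begin{align}
|\varepsilon[k]|\le M^k|\varepsilon[0]|
+\sum_{j=0}^{k-1}M^j\Delta w[k-1-j].\label{e:comp}
\end{align}
Taking norms and summing the geometric series gives \eqref{e:bound}.
\end{proof}

The first part follows the positivity argument of \cite{TA}. The simplification
is in the second part, which replaces both the quadratic characterization and
the Lyapunov analysis given there. The LMI is applied only to constant
matrices, and the nonlinearity enters only through \eqref{e:sand}.

The gain $\gamma$ plays no role above, but the estimate that it certifies is
not lost. Let $V(v)=v^\top Pv$. Evaluating the quadratic form of $\mathcal{L}$
at $(v,Mv+d,\Psi v,d)$ gives, by the same cancellations,
$V(Mv+d)\le\lambda V(v)+\gamma\|d\|^2$. The right-hand side $\zeta[k]$ of
\eqref{e:comp} satisfies $\zeta[k+1]=M\zeta[k]+\Delta w[k]$ and
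$\|\varepsilon[k]\|\le\|\zeta[k]\|$. Therefore
\begin{align*}
\frac{\|\varepsilon[k]\|^2}{\|P^{-1}\|}\le V(\zeta[k])\le
\lambda^kV(|\varepsilon[0]|)
+\frac{\gamma\|\Delta w\|_{\ell_\infty}^2}{1-\lambda}.
\end{align*}
For $\varepsilon[0]\ge0$, this is the bound on $\|\varepsilon[k]\|$ that the
Lyapunov argument of \cite{TA} provides.

The proof also isolates what is needed from the program.

\begin{corollary}\label{c:schur}
Let Assumptions \ref{a:p} and \ref{a:w} hold, and let $K$ and nonnegative
$\ul\Upsilon,\ol\Upsilon,G$ satisfy \eqref{e:b} and \eqref{e:c}. If $L,F$ are
such that $\mathcal{A}\ge0$ and $\mathcal{A}+\Psi$ is Schur, then the IO
\eqref{e:IO} has the positivity property and satisfies \eqref{e:bound} for some
$\kappa\ge1$ and $\mu\in(0,1)$.
\end{corollary}
\begin{proof}
Inequalities \eqref{e:a} and \eqref{e:d} were used only to obtain $L,F$ with
$\mathcal{A}\ge0$ and $\|M^j\|\le\kappa\mu^j$. Every Schur matrix satisfies a
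bound of the latter form.
\end{proof}

\section{Synthesis with a Coordinate Transformation}\label{s:coord}
Fix an invertible $S\in\mathbb{R}^{n\times n}$ and a gain
$\Lambda\in\mathbb{R}^{n\times m}$, and let $U=S^{-1}$ and
$\tilde A=S(A-\Lambda C)U$. For $H\in\mathbb{R}^{n\times m}$, let
$\tilde T=U-HCU$. The second IO of \cite{TA} estimates $z=Sx$ by
\begin{subequations}\label{e:IOz}
\begin{align}
\ol z[k+1]={}&\tilde A\ol z+Sp(\tilde T\ol z+Hy)+S\Lambda y\nonumber\\
&+(\Phi+\Gamma)(\ol z-\ul z)+S^\oplus\ol w-S^\ominus\ul w,\\
\ul z[k+1]={}&\tilde A\ul z+Sp(\tilde T\ul z+Hy)+S\Lambda y\nonumber\\
&-(\Phi+\Gamma)(\ol z-\ul z)+S^\oplus\ul w-S^\ominus\ol w,
\end{align}
\end{subequations}
with the right-hand sides evaluated at time $k$. Define
\begin{gather*}
\xi=\begin{bmatrix}\ol z-z\\z-\ul z\end{bmatrix},\quad
\Xi=\begin{bmatrix}S^\oplus&S^\ominus\\S^\ominus&S^\oplus\end{bmatrix},\\
\ul\Theta=S^\oplus\ul D-S^\ominus\ol D,\quad
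\ol\Theta=S^\oplus\ol D-S^\ominus\ul D.
\end{gather*}
The next statement contains \cite[Corollary 1]{TA}.

\begin{corollary}\label{c:coord}
Let Assumptions \ref{a:p} and \ref{a:w} hold. Suppose that the program of
Theorem \ref{t:main} is feasible after $JA-YC$, $I_n-KC$, $G$, $\ul D$, $\ol D$
are replaced by $J\tilde A$, $\tilde T$, $\Gamma$, $\ul\Theta$, $\ol\Theta$,
respectively. Then, for \eqref{e:IOz} with $\Phi=J^{-1}W$, $\xi[0]\ge0$ implies
$\xi[k]\ge0$ for all $k$. Moreover, for every initial condition and with
$\kappa,\mu$ as in Theorem \ref{t:main},
\begin{align*}
\|\xi[k]\|\le\kappa\mu^k\|\xi[0]\|
+\frac{\kappa\|\Xi\|}{1-\mu}\|\Delta w\|_{\ell_\infty}.
\end{align*}
\end{corollary}
\begin{proof}
Here $x=\tilde Tz+Hy$ and $z[k+1]=\tilde Az+Sp(x)+S\Lambda y+Sw$. By the
mean-value theorem, $\xi$ satisfies \eqref{e:err} with $A-LC$, $F$, $G$,
$D_iT$, $\Delta w$ replaced by $\tilde A$, $\Phi$, $\Gamma$, $(SD_i)\tilde T$,
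$\Xi\Delta w$. Writing $S=S^\oplus-S^\ominus$ shows that
$\ul\Theta\le SD_i\le\ol\Theta$. Also, $\ul\Theta\le0\le\ol\Theta$ and
$\Xi\Delta w\ge0$. Besides the program, these are the only facts used in the
proof of Theorem \ref{t:main}, which therefore applies unchanged.
\end{proof}

\section{Examples}\label{s:ex}
\subsection{Failure of the Quadratic Constraint}
The $\delta$QC of \cite{TA} is $(\Psi\varepsilon-\Delta p)^\top\Delta p\ge0$,
where $\Delta p=\Omega[k]\varepsilon$. This example shows that it can fail for
initial conditions covered by the second assertion of Theorem \ref{t:main}. Let
$n=m=1$, $A=0$, $C=1$, $p(x)=-x/6$, $\ul D=-1/6$, and $\ol D=0$. Choose
\begin{gather*}
J=\ol\Upsilon=1,\quad Y=K=W=\ul\Upsilon=0,\quad G=\tfrac16,\\
P=I_2,\quad\tau=3,\quad\gamma=2,\quad\lambda=\tfrac14.
\end{gather*}
Then \eqref{e:a}--\eqref{e:c} hold, $\mathcal{Q}=0$, and
\begin{align*}
\Psi=\frac16\begin{bmatrix}1&1\\1&1\end{bmatrix},\quad
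\Omega[k]=\frac16\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\end{align*}
The quadratic form of $\mathcal{L}$ at $(a,b,c,d)$ equals
\begin{align*}
-\tfrac14\|a\|^2+3c^\top\Psi a-\|c\|^2-\|b-c-d\|^2-\|c-d\|^2.
\end{align*}
It is nonpositive because $\|3\Psi\|=1$, so \eqref{e:d} holds as well. At
$\varepsilon=[1\;\;{-1}]^\top$, however, $\Psi\varepsilon=0$ and
$(\Psi\varepsilon-\Delta p)^\top\Delta p=-1/18$.

\subsection{Admissible Size of the Nonlinearity}
The benchmark in \cite[\S VI-A]{TA} has $A=\operatorname{diag}(1,0)$,
$C=[1\;\;0]$, and $\ol D=-\ul D=\alpha\tilde D$, with $\alpha>0$ and
$\tilde D\ge0$. Choose
\begin{gather*}
L=K=[1\;\;0]^\top,\quad F=\ul\Upsilon=0,\\
\ol\Upsilon=\operatorname{diag}(0,1),\quad G=R=\alpha\tilde D\ol\Upsilon.
\end{gather*}
Then \eqref{e:b} and \eqref{e:c} hold, $\mathcal{A}=0$, and $\Psi$ is similar
to $\operatorname{blkdiag}(3R,R)$, whose spectral radius is
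$3\alpha\tilde D_{22}$. Corollary \ref{c:schur} therefore applies whenever
$3\alpha\tilde D_{22}<1$. For the three matrices in \cite[Table I]{TA} with
$\tilde D_{22}=0$, this allows every $\alpha$, while the largest value reported
there for \eqref{e:sdp} is $0.66$. For the other three it allows $\alpha<1/3$,
against reported values of $0.33$, $0.27$, and $0.27$.

\section{Conclusions}
The synthesis theorem of \cite{TA} has been reduced to the entrywise bounds
\eqref{e:sand} and the inequality \eqref{e:stein}, which is one congruence of
the LMI. The stability argument does not use positivity of the error, so
Theorem \ref{t:main} and Corollary \ref{c:coord} give ISS for arbitrary initial
conditions. Corollary \ref{c:schur} is a test for given observer matrices.
Whether the search over all matrices that pass this test can be made convex is
not addressed here.

\end{document}
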